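# Min–Max Message Passing Extracts π²/6 Nats per Aggregate Measurement: The Optimal Ratio for Rare Preferences

Claude

*Autonomous unpublished manuscript*

A platform that decides who is shown each article can learn about individuals from view counts alone. Su and Lu [2021] made this concrete with a sparse push algorithm and a linear-time message passing decoder. If a proportion $\epsilon$ of $n$ users is interested in a topic, their attack recovers the preferences from about $\sqrt{\epsilon(1-\epsilon)}\,n$ articles. This is an upper bound, and it leaves open how many articles the attack really needs.

We answer this question for rare preferences. As $\epsilon\to0$, the number of articles that is necessary and sufficient for min–max message passing is
$$\Big(\frac{6}{\pi^2}+o(1)\Big)\,\epsilon n\ln\frac1\epsilon .$$
The lower bound holds for every push graph, whatever its degrees and cycles, and for any number of iterations. We also find the exact first-order cost of limiting each user to a given multiple of $\ln(1/\epsilon)$ articles. The results apply equally to the peeling decoder of quantitative group testing and to the decoder of one-layer Counter Braids. They concern these decoders only, and are not a privacy guarantee against all decoders.

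## 1. PROBLEM FORMULATION

There are $n$ users with preferences $p_i\in\{0,1\}$, and $X=\{i:p_i=1\}$ is the set of *interested* users. A *push graph* assigns a set of users $I(a)$ to each of $m$ articles $a$, independently of the preferences. The decoder knows the graph and the counts $r_a=\sum_{i\in I(a)}p_i$. Unless stated otherwise, the $p_i$ are independent with mean $\epsilon$.

The decoder is the min–max rule of Counter Braids [Lu et al. 2008], clipped to $\{0,1\}$. The extended abstract of Su and Lu describes alternating lower and upper estimates without printing the updates, so we fix them here. Every edge carries bounds $\underline p_{i\to a}$ and $\overline p_{i\to a}$, initially $0$ and $1$, which are updated by
$$\overline p_{i\to a}\leftarrow\min\Big\{1,\ \min_{a'\ne a}\Big(r_{a'}-\sum_{i'\in I(a')\setminus\{i\}}\underline p_{i'\to a'}\Big)\Big\},$$
$$\underline p_{i\to a}\leftarrow\max\Big\{0,\ \max_{a'\ne a}\Big(r_{a'}-\sum_{i'\in I(a')\setminus\{i\}}\overline p_{i'\to a'}\Big)\Big\}.$$
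Here $a'$ ranges over the articles of user $i$. The two estimates of $p_i$ use the same formulas without the restriction $a'\ne a$. A user is *resolved* once the two estimates agree.

### 1.1 Formulation as a Peeling Problem

The *residual* of an article is its count minus the number of its resolved interested users. Consider two rules.

- **Rule 0.** If the residual of $a$ is zero, resolve all unresolved users of $I(a)$ as uninterested.
- **Rule 1.** If the residual of $a$ equals the number of unresolved users of $I(a)$, resolve them all as interested.

A rule that applies continues to apply as more users are resolved, so the final set of resolved users does not depend on the schedule. With two counters per article, it can be computed in time linear in the size of the graph.

Message passing resolves the same set. An article gives upper bound $0$ to an uninterested user exactly when all its interested users send lower bound $1$, and symmetrically for lower bounds. By induction, message passing resolves no more than the rules do. Conversely, the rules use each article at most once. When they use $a$, its previously resolved users were resolved through other articles, so the messages reproduce the step.

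## 2. CONTRIBUTIONS

All logarithms are natural, and $h(u)=-u\ln u-(1-u)\ln(1-u)$.

DEFINITION 1. **Optimal ratio.** *For $d\le\infty$, let $\beta^*(\epsilon,d)$ be the infimum of all $\beta$ with the following property. There are push graphs with $m\le\beta n$ and at most $d$ articles per user on which all users are resolved with probability tending to $1$ as $n\to\infty$.*

DEFINITION 2. **Capacity of an article.** *For $s\in[0,\infty]$, let*
$$C(s)=\int_0^s-\ln(1-e^{-t})\,dt=\frac{\pi^2}{6}-\sum_{j\ge1}\frac{e^{-js}}{j^2}.$$
*For $\delta\in(0,\infty]$, let $b(\delta)$ be the root of $b\,C(\delta/b)=1$.*

The argument $s$ stands for the mean number of views of an article. The function $C$ is increasing and concave. The product $b\,C(\delta/b)$ increases strictly from $0$ to $\infty$ with $b$, so the root is unique.

THEOREM 1. **Optimal Ratio.** *For every fixed $\delta\in(0,\infty]$,*
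$$\lim_{\epsilon\to0}\frac{\beta^*\big(\epsilon,\ \delta\ln(1/\epsilon)\big)}{\epsilon\ln(1/\epsilon)}=b(\delta).$$
*In particular, $\beta^*(\epsilon,\infty)\sim\frac{6}{\pi^2}\,\epsilon\ln(1/\epsilon)$.*

Some points of this trade-off are:

| views per article, $\delta/b(\delta)$ | 0.5 | 1 | 2 | 4 | ∞ |
|---|---|---|---|---|---|
| $\delta$ | 0.55 | 0.81 | 1.33 | 2.46 | ∞ |
| $b(\delta)$ | 1.102 | 0.809 | 0.665 | 0.615 | 0.608 |

Call a push graph a *$(b,\delta)$-graph* if it has at most $b\,\epsilon n\ln(1/\epsilon)$ articles and at most $\delta\ln(1/\epsilon)$ articles per user.

THEOREM 2. **Achievability.** *Fix $\delta\in(0,\infty]$ and $b>b(\delta)$. There are $\epsilon_0>0$ and $M$ such that, if $\epsilon\le\epsilon_0$ and $\epsilon n\ge M$, the push algorithm of Section 3 produces a $(b,\delta)$-graph with $O(n\ln(1/\epsilon))$ edges. All users are resolved with probability at least $1-M/(\epsilon n)$.*

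The next theorem is the main contribution. It is not asymptotic.

THEOREM 3. **Converse.** *For every $\gamma>0$ there is $M=M(\gamma)$ with the following property. Take any push graph with $m\ge1$ articles and at most $d\le\infty$ articles per user, and any integers $1\le\ell\le k\le n$. Let $X$ be a uniformly random set of $k$ users. If at least $\ell$ interested users are resolved with probability $P>0$, then*
$$\ell\ln\frac nk\ \le\ m\,C\Big(\frac{dk}{m}\Big)+\gamma m+M\Big(k+\ln\frac1P\Big).$$

THEOREM 4. **Phase Transition.** *Fix $\delta\in(0,\infty]$, $b>0$ and $\alpha>b\,C(\delta/b)$. There is $\epsilon_0>0$ such that the following hold along any sequence with $\epsilon\le\epsilon_0$ and $\epsilon n\to\infty$.*

*(i) If $b>b(\delta)$, then on suitable $(b,\delta)$-graphs all users are resolved with probability tending to $1$.*

*(ii) On any $(b,\delta)$-graphs, fewer than $\alpha\epsilon n$ interested users are resolved, with probability tending to $1$. If $b<b(\delta)$, one may take $\alpha<1$.*

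For $\delta=\infty$ and $b<6/\pi^2$, the fraction $\pi^2b/6$ in (ii) is best possible, as one sees by applying Theorem 2 to a subset of the users. We do not determine $\beta^*$ exactly at a fixed $\epsilon$.

### Comparison to Counter Braids

In one-layer Counter Braids the $p_i$ are nonnegative numbers, and the initial upper bound and the cap $1$ are replaced by $\infty$.

COROLLARY 5. **Counter Braids.** *Theorems 1–4 hold for this decoder, with $X$ the support of $p$ and arbitrary positive values on $X$.*

Chandar et al. [2010] showed that this kind of decoder recovers $k$-sparse nonnegative vectors from $O(k\ln(n/k))$ counts on expanders, so the order of the upper bound was known. Rosnes and Graell i Amat [2018] analyzed spatially coupled Counter Braids. Mashauri et al. [2023, 2024] studied Rules 0 and 1 on coupled regular graphs, by density evolution and threshold saturation. Those thresholds belong to particular locally tree-like ensembles. We know of no earlier sharp bound over all graphs.

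### Comparison to Compressed Sensing and Group Testing

The benchmark of Su and Lu is basis pursuit with a Gaussian matrix [Keiper et al. 2017]. Its ratio is $(2+o(1))\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$ (see also [Donoho and Tanner 2009]). The optimal ratio for message passing is smaller by a factor of $\pi^2/3$.

A binary test with a Poisson($s$) number of positive items carries $h(e^{-s})\le\ln2$ nats. Since $uh'(u)-h(u)=\ln(1-u)$, differentiation gives
$$C(s)=h(e^{-s})+\int_{e^{-s}}^1\frac{h(u)}{u}\,du. \tag{1}$$
The integral is the gain from testing the residual for zero again after every subtraction. Our push algorithm adapts the block-by-block coupled design of Coja-Oghlan et al. [2020] to collect this gain.

Decoders that use the counts more fully can do better. Dense designs need only $o(n)$ counts [Lindström 1965; Tan et al. 2024], and soft messages outperform peeling in simulations [Xhemrishi et al. 2025].

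## 3. PROOF OF ACHIEVABILITY

Write $k=\epsilon n$ and $L=\ln(1/\epsilon)$. If $\delta=\infty$, replace it by a finite value for which $b\,C(\delta/b)>1$ still holds. Put $s=\delta/b$, and choose $b'<b$ with $b'C(s)>1$. By convergence of Riemann sums, there are an integer $w$ and a number $\eta>0$ with
$$\frac{b's}{w}\sum_{u=1}^w-\ln\big(1-e^{-us/w}+\eta\big)>1. \tag{2}$$
Choose an integer $T$ with $b'(1+w/T)<b$, and put
$$\kappa=k/T,\qquad c=\lceil w\kappa/s\rceil,\qquad g=\lfloor b'sL/w\rfloor .$$
Implied constants below depend only on $b$ and $\delta$.

**The push algorithm.** Split the users into $T$ blocks whose sizes differ by at most one. A *table* is a set of articles. A user who joins a table is pushed one of its articles, chosen uniformly and independently.

1. At each position $1,\dots,T+w-1$, create $g$ *main* tables of $c$ articles. The users of block $t$ join all main tables at positions $t,\dots,t+w-1$.
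2. For each block, create three *private* tables of $\lceil20\kappa\rceil$ articles, joined by the users of that block.

There are at most $b'(1+w/T)kL+O(k+L)$ articles, and each user receives at most $b'sL+3$. For large $k$ and $L$, this is a $(b,\delta)$-graph.

**The main tables.** Fix a block $t$. Call an article *blocked* if it contains an interested user from block $t$ or a later block. Let $U_t$ be the set of users in block $t$ whose main articles are all blocked. Once the earlier blocks are resolved, Rule 0 resolves every user of block $t$ outside $U_t$.

For $1\le u\le w$, let $f_u$ be the fraction of blocked articles at position $t+u-1$. Then
$$\mathbb E f_u\le1-(1-\epsilon/c)^{u\lceil n/T\rceil},$$
and the right side tends to $1-e^{-us/w}$ as $k\to\infty$, uniformly in $\epsilon$. Within one table, the events that two given articles are blocked are negatively correlated, because $1-2\epsilon/c\le(1-\epsilon/c)^2$. So the blocked fraction of each table has variance at most $1/c$, and so does their average $f_u$. By Chebyshev's inequality, with probability $1-O(1/k)$ we have $f_u\le1-e^{-us/w}+\eta$ for all $u$.

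Condition on the preferences and on the articles of the interested users, and assume these bounds hold. The uninterested users of block $t$ fall in $U_t$ independently. By the arithmetic–geometric mean inequality, each does so with probability at most $\prod_u f_u^{\,g}$. By (2), this is at most $\epsilon$ for large $L$.

The numbers of interested and of uninterested users in $U_t$ can therefore each be bounded by a Binomial$(\lceil n/T\rceil,\epsilon)$ variable. Hence $|U_t|\le4\kappa$ with probability $1-O(1/k)$.

**The private tables.** These are independent of $U_t$. An article with exactly one unresolved user resolves that user. So decoding can stall in block $t$ only on a set of $j\ge2$ users of $U_t$ that occupies at most $j/2$ articles in each private table.

With $c'=\lceil20\kappa\rceil$, a given set does this in one table with probability at most
$$\binom{c'}{\lfloor j/2\rfloor}\Big(\frac{j}{2c'}\Big)^j\le\Big(\frac{ej}{2c'}\Big)^{j/2}.$$
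If $|U_t|\le4\kappa$, such a set exists with probability at most
$$\sum_{2\le j\le4\kappa}\Big(\frac{4e\kappa}{j}\Big)^j\Big(\frac{ej}{40\kappa}\Big)^{3j/2}\le\sum_{2\le j\le4\kappa}\Big(\frac{j}{16\kappa}\Big)^{j/2}\le\sum_{j\ge2}\frac{j\,2^{2-j}}{16\kappa}=O(1/k).$$
A union bound over the $T$ blocks proves Theorem 2. ∎

## 4. PROOF OF THE CONVERSE

On a general graph, the order in which users are resolved depends on the preferences, and density evolution does not apply. We instead split the interested users into random layers, and reduce the problem to predicting which layer holds the last interested user of each article. We then create extra copies of the layers that carry little information about the originals. Among these copies, the prediction becomes a question about a tournament with independently selected players, which we bound sharply.

Let $X$ now be uniform on the $k$-sets for which at least $\ell$ interested users are resolved. Put
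$$\Lambda=\ln\frac nk,\qquad\Delta=\ln\frac1P,\qquad\Gamma=\ln\binom{m+k}{k}.$$
Then $H(X)\ge k\Lambda-\Delta$. We will also use that a random set $S$ of users with mean size $\mu\le k$ satisfies
$$H(S)\le n\,h(\mu/n)\le\mu\ln(en/\mu)\le\mu\Lambda+k. \tag{3}$$

### 4.1 Reduction to the Last User of Each Article

Fix the following schedule. Apply Rule 0 exhaustively. Then apply Rule 1 at the lowest-numbered article where it resolves someone, and repeat.

List $X$ as $i_1,\dots,i_k$ in order of resolution. Break ties by index, and place the unresolved users at the end in index order. The word *last* always refers to this list, which is a function of $X$. Define:

- $Y_0$, the set of articles with no interested user;
- $Y_t$ for $t\ge1$, the set of articles whose last interested user is $i_t$;
- $\chi_a$, the number of users resolved by Rule 1 at article $a$;
- $\mathcal T_t=(\chi,Y_0,\dots,Y_t)$.

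Since $\sum_a\chi_a\le k$, we have $H(\chi)\le\Gamma$.

LEMMA 1. *For $1\le t\le\ell$, the users $i_1,\dots,i_t$ are determined by $\mathcal T_{t-1}$.*

*Proof.* We replay the schedule. Suppose that the applications of Rule 1 so far have resolved $i_1,\dots,i_{t'}$, with $t'<t$. The articles with zero residual are those in $Y_0\cup\dots\cup Y_{t'}$, so the effect of Rule 0 is known.

If an article $a$ then has exactly $\chi_a>0$ unresolved users, these must be the users it will eventually resolve. So Rule 1 already applies at $a$. The article that the schedule uses next also has this property, and is therefore the lowest-numbered article that has it. This identifies the next users in the list. ∎

Fix $K\ge2$. Assign each user of $X$ independently and uniformly to one of $K$ *layers* $W_1,\dots,W_K$, and write $W=(W_1,\dots,W_K)$. Let $V_j$ be the set of articles whose last interested user lies in $W_j$. Both $Y_0$ and $V_j$ are functions of $W$.

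LEMMA 2. *We have*
$$\Big(1-\frac1K\Big)\ell\Lambda\le H(Y_0)+\sum_{j=1}^KH(V_j\mid W_j)+\Gamma+\Delta+2k.$$

*Proof.* By (3),
$$H(X\mid W_1)\ge H(X)-H(W_1)\ge(1-1/K)k\Lambda-\Delta-k.$$
Given $W_1$ and $\mathcal T_\ell$, the set $X$ is determined by $\{i_{\ell+1},\dots,i_k\}\setminus W_1$, which has mean size $(1-1/K)(k-\ell)$. Applying (3) again,
$$H(\mathcal T_\ell\mid W_1)=H(X\mid W_1)-H(X\mid W_1,\mathcal T_\ell)\ge(1-1/K)\ell\Lambda-\Delta-2k. \tag{4}$$

Fix $1\le t\le\ell$, and let $B$ be the indicator of $i_t\in W_1$. It has mean $1/K$ and is independent of $(X,W_1\setminus\{i_t\})$. By Lemma 1, conditioning on $(\mathcal T_{t-1},W_1)$ is the same as conditioning on $(\mathcal T_{t-1},W_1\setminus\{i_t\},B)$. So the conditional entropy of $Y_t$ is the same on $\{B=1\}$ as on $\{B=0\}$.

On $\{B=1\}$, the set $Y_t$ is determined by $(\mathcal T_{t-1},W_1,V_1)$, because
$$Y_t=\big\{a\in V_1:\ i_t\in I(a),\ I(a)\cap W_1\subseteq\{i_1,\dots,i_t\}\big\}.$$
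Consequently
$$H(Y_t\mid\mathcal T_{t-1},W_1)\le K\,I(Y_t;V_1\mid\mathcal T_{t-1},W_1).$$
Summing over $t$ with the chain rule gives
$$H(\mathcal T_\ell\mid W_1)\le\Gamma+H(Y_0)+K\,H(V_1\mid W_1).$$
The layers are exchangeable, so this and (4) prove the lemma. ∎

### 4.2 Copies of the Layers

The next lemma uses Fredman's counting argument for the set-maxima problem (see [Graham et al. 1980]).

LEMMA 3. *There is a function $Z$ of $W$, with $H(Z)\le K^2\Gamma$, such that the following holds. For all $j\ne j'$ and all $a$, the triple $(Z,W_j,W_{j'})$ determines the last element of $I(a)\cap(W_j\cup W_{j'})$, when this set is nonempty.*

*Proof.* For each pair of layers, go through their union $S$ in index order. For each user, record the number of articles $a$ for which that user is last in $I(a)\cap S$. Pad the list with zeros to length $k$. Its sum is at most $m$, so it takes at most $e^\Gamma$ values. Let $Z$ consist of these lists.

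Suppose two orders on $S$ give the same list. Let $f(a)$ and $f'(a)$ be the last elements of $I(a)\cap S$ in the two orders, and let $\tau$ denote rank in the first order. Equal counts give $\sum_a\tau(f(a))=\sum_a\tau(f'(a))$, where the sums run over the articles that meet $S$. Also $\tau(f(a))\ge\tau(f'(a))$ for each such $a$. Hence $f=f'$. ∎

Put $\sigma=\sum_jH(W_j)-H(W\mid Z)$. By (3), $\sum_jH(W_j)\le k\Lambda+Kk$. Also $H(W\mid Z)\ge H(X)-H(Z)$. Therefore
$$\sigma\le Kk+\Delta+K^2\Gamma. \tag{5}$$

We next use repeated conditional copying, as in the copy argument of Zhang and Yeung [1998] and the box theorem of Erdős [1964]. It plays the role that wringing plays for multiple-access channels [Ahlswede 1982].

LEMMA 4. *For every $N\ge2$, there are random sets $W_j^\nu$, for $1\le j\le K$ and $1\le\nu\le N$, with $W_j^1=W_j$ and the following properties.*

*(a) Every $(Z,W_1^{\nu_1},\dots,W_K^{\nu_K})$ has the law of $(Z,W)$.*

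*(b) The joint law with $Z$ is invariant under permuting the copies of any layer.*

*(c) The variable $G=(Z,(W_j^\nu)_{j,\ \nu\ge2})$ satisfies $I(W;G)\le N^K\sigma$.*

*Proof.* Treat the layers in turn. At step $j$, let $R$ consist of all current copies of the other layers. Draw $W_j^2,\dots,W_j^N$ so that all $N$ copies of layer $j$ are independent and identically distributed given $(Z,R)$. This preserves (a) and the symmetry of the earlier layers, and it creates the symmetry of layer $j$.

Let $D$ be the sum of the individual entropies of all current copies, minus their joint entropy given $Z$. Initially $D=\sigma$. Before step $j$,
$$D=\Big[\sum_{S\text{ in }R}H(S)-H(R\mid Z)\Big]+\Big[H(W_j)-H(W_j\mid Z,R)\Big].$$
Both brackets are nonnegative, and the step multiplies the second by $N$. So at the end $D\le N^K\sigma$. Finally,
$$H(W\mid G)=H(\text{all copies}\mid Z)-H(\text{copies with }\nu\ge2\mid Z)\ge\sum_jH(W_j)-D\ge H(W)-D.\qquad∎$$

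### 4.3 An Entropy Inequality for Tournaments

Fix $s\in(0,\infty)$, and put
$$\lambda=-\ln(1-e^{-s}),\qquad F(u)=\max\Big\{h'(u),\ \frac{h(u)-\lambda}{u}\Big\}.$$
The second entry minus the first is $(-\ln(1-u)-\lambda)/u$. So $F=h'$ on $(0,e^{-s}]$. On $[e^{-s},1)$, $F$ is the second entry, whose derivative is $(\ln(1-u)+\lambda)/u^2\le0$. Thus $F$ is nonincreasing. Using (1), we also have
$$\int_0^uF\ge h(u),\qquad\int_0^1F=C(s)-\lambda s. \tag{6}$$

LEMMA 5. *If $0\le x<y\le1$ and $\frac12(y+\sqrt{xy})\le q\le1$, then*
$$\frac{h(q)-\lambda}{q}\le\frac1{y-x}\int_x^yF.$$

*Proof.* By continuity we may assume $q<1$. Moving $(x,y)$ along the segment towards $(1,1)$ can only decrease the right side. So we may assume $q=\frac12(y+\sqrt{xy})$.

Write $x=y(1-v)^2$ with $0<v\le1$. Then $q=y(1-v/2)$ and $y-x=2vq$. Note that $(1-v)^2\le e^{-2v}\le1-v/2$.

Bound $F$ from below by its first entry on $[x,ye^{-2v}]$ and by its second entry on $[ye^{-2v},y]$. The terms in $\lambda$ cancel. It remains to prove $\mathcal L(\psi)\ge0$ for $\psi(u)=h(yu)$, where
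$$\mathcal L(\psi)=\int_{e^{-2v}}^1\frac{\psi(u)}u\,du+\psi(e^{-2v})-\psi\big((1-v)^2\big)-2v\,\psi(1-v/2).$$

*Reduction to $y=1$.* The functional $\mathcal L$ vanishes on affine functions, and
$$\psi(u)=u\psi(1)+\int_0^1\big(\min(u,t)-ut\big)\big(-\psi''(t)\big)\,dt.$$
Hence
$$\mathcal L(\psi)=\int_0^1\frac{\varphi(t)\,\omega(t)}{t(1-t)}\,dt,\qquad\varphi(t)=\mathcal L\big(\min(\cdot,t)\big),\qquad\omega(t)=\frac{y(1-t)}{1-yt}.$$
The function $\varphi$ behaves as follows.

- For $t\le e^{-2v}$, it equals $\max\{0,\,t-(1-v)^2\}\ge0$.
- On $[e^{-2v},1-v/2]$, it is concave.
- For $t\ge1-v/2$, it equals $-\int_t^1(1-t/u)\,du\le0$.

So there is $t_0<1$ with $\varphi\ge0$ before $t_0$ and $\varphi\le0$ after it. Since $\omega$ is nonnegative and nonincreasing, $\mathcal L(\psi)\ge\omega(t_0)\,\mathcal L(h)$.

*The case $y=1$.* By (1) and the symmetry of $h$,
$$\mathcal L(h)=C(2v)-h(2v-v^2)-2v\,h(v/2).$$
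The inequality $\sinh z\le ze^{z^2/6}$ for $z\ge0$ gives $1-e^{-t}\le te^{-t/2+t^2/24}$. Integrating,
$$C(2v)\ge-2v\ln(2v)+2v+v^2-v^3/9.$$
Put $e_1(z)=-(1-z)\ln(1-z)$, which is at most $z-z^2/2$ on $[0,1]$. Then
$$\begin{aligned}h(2v-v^2)+2v\,h(v/2)&=-2v\ln(2v)+v^2\ln4+4v\,e_1(v/2)+2(1-v)\,e_1(v)\\&\le-2v\ln(2v)+2v+(\ln4-1)v^2+v^3/2.\end{aligned}$$
Therefore $\mathcal L(h)\ge v^2\,(2-\ln4-11v/18)$. This is positive, because $2-\ln4>0.613>11/18$. ∎

Now consider $K$ *parts* of $N$ vertices each, where every vertex is either *empty* or *occupied*. For any two occupied vertices in different parts, exactly one *beats* the other. Select one vertex from each part, uniformly and independently. A selected occupied vertex *wins* if it beats all other selected occupied vertices.

Let $q(\xi)$ be the probability that $\xi$ wins given that it is selected, with $q(\xi)=0$ for empty $\xi$. Let $u_0$ be the probability that all selected vertices are empty.

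LEMMA 6. *Suppose that there is no directed triangle and that $sN$ vertices are occupied. Then*
$$h(u_0)+\frac1N\sum_\xi h(q(\xi))\le C(s).$$

*Proof.* The case $s=0$ is trivial, so let $s>0$.

Each strong component of the occupied vertices meets at most two parts. This is a case of a theorem of Bondy [1976], and has a short proof. Otherwise, take a shortest closed walk that meets at least three parts. It has consecutive vertices $\xi_1\to\xi_2\to\xi_3$ in distinct parts. Then $\xi_1\to\xi_3$, and the shorter closed walk that skips $\xi_2$ meets only the parts of $\xi_1$ and $\xi_3$. So $\xi_2$ is compared with every vertex of that walk. It beats $\xi_3$ and loses to $\xi_1$, so it forms a directed triangle with some arc of the walk, a contradiction.

Number the components $S_1,\dots,S_J$ so that no vertex beats a vertex of a higher-numbered component. Let $u_t$ be the probability that every selected vertex is empty or lies in $S_1\cup\dots\cup S_t$. Thus $u_J=1$.

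The selected occupied vertices form a transitive tournament. If there are any, one of them wins, and it lies in the highest component represented. Hence
$$\frac1N\sum_{\xi\in S_t}q(\xi)=u_t-u_{t-1}.$$
We claim that
$$\frac1N\sum_{\xi\in S_t}\big(h(q(\xi))-\lambda\big)\le\int_{u_{t-1}}^{u_t}F. \tag{7}$$
If $u_t=u_{t-1}$, then $q=0$ on $S_t$ and (7) is clear.

Otherwise, choose two parts that together contain $S_t$. In each, consider the vertices that are empty or lie in $S_1\cup\dots\cup S_t$. Let $z_1$ and $z_2$ be the fractions of these that belong to $S_t$. Then $u_{t-1}=u_t(1-z_1)(1-z_2)$, and
$$|S_t|/N\le z_1+z_2\le2-2\sqrt{u_{t-1}/u_t}.$$
So the mean $\bar q$ of $q$ on $S_t$ is at least $\frac12(u_t+\sqrt{u_{t-1}u_t})$. By concavity of $h$, the left side of (7) is at most $(u_t-u_{t-1})(h(\bar q)-\lambda)/\bar q$. Lemma 5 now gives (7).

Sum (7) over $t$ and use (6):
$$h(u_0)+\frac1N\sum_\xi h(q(\xi))-\lambda s\le\int_0^1F=C(s)-\lambda s.\qquad∎$$

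### 4.4 Proof of Theorem 3

By Lemma 4(b), we may generate the copies in two stages. First draw an array $\mathcal A$, consisting of $Z$ and $KN$ sets, with the law in Lemma 4. Then shuffle each layer independently and uniformly. Given $\mathcal A$, the original layers $W_j$ are thus selected uniformly and independently from their $N$ copies.

Fix an article $a$. Take the copies in $\mathcal A$ as vertices and the layers as parts. A copy is occupied if it meets $I(a)$. Of two occupied copies in different layers, the one that contains the last element given by Lemma 3 beats the other.

Any three copies in distinct layers extend to a choice of one copy from every layer. By Lemma 4(a), their three comparisons all come from the single list belonging to that choice. So there is no directed triangle, and Lemma 6 applies. Write $q_a$, $u_{0,a}$ and $s_a$ for its quantities. Then
$$\sum_a\mathbb E\,s_a=\sum_a\sum_j\mathbb P\big(W_j\cap I(a)\ne\emptyset\big)\le dk.$$

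Let $\xi_j$ be the selected vertex of layer $j$. We have $a\in V_j$ exactly when $\xi_j$ wins. Given $\mathcal A$ and $\xi_j$, this has probability $q=q_a(\xi_j)$. For occupied $\xi_j$, this probability is the product, over the other layers, of the fraction of copies that are empty or beaten by $\xi_j$.

Compute the same product from the $N-1$ unselected copies in each other layer, and call it $\hat q$. Put $\hat q=0$ if $\xi_j$ is empty. Then $\hat q$ is a function of $(W_j,G)$. Each factor changes by at most $1/N$, so $|\hat q-q|\le\eta$, where $\eta=K/N$.

Predict the event $a\in V_j$ with probability $\tilde q=(\hat q+\eta)/(1+2\eta)$. We have $\tilde q\ge q/(1+2\eta)$ and $1-\tilde q\ge(1-q)/(1+2\eta)$. Conditional entropy is at most the expected logarithmic loss of any predictor, so
$$H\big(\mathbf 1[a\in V_j]\,\big|\,W_j,G\big)\le\mathbb E\,h(q_a(\xi_j))+2K/N.$$
The same argument, with the fractions of empty copies, gives
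$$H\big(\mathbf 1[a\in Y_0]\,\big|\,G\big)\le\mathbb E\,h(u_{0,a})+2K/N.$$

Since $Y_0$, $V_j$ and $W_j$ are functions of $W$, both $I(Y_0;G)$ and $I(V_j;G\mid W_j)$ are at most $I(W;G)\le N^K\sigma$. Sum over articles and layers, and apply Lemma 6 and the concavity of $C$:
$$H(Y_0)+\sum_jH(V_j\mid W_j)\le m\,C(dk/m)+(K+1)\big(N^K\sigma+2Km/N\big).$$

Insert this and (5) into Lemma 2, and multiply by $K/(K-1)$. Since $C<2$, we obtain
$$\ell\Lambda\le m\,C(dk/m)+\frac{2m}{K-1}+\frac{4K(K+1)m}{N}+M_1(k+\Delta+\Gamma),$$
where $M_1$ depends only on $K$ and $N$.

For every $\theta>0$, the inequality $\binom{m+k}k\theta^k\le(1+\theta)^{m+k}$ gives $\Gamma\le\theta m+k\ln(1+1/\theta)$. Choose $K$, then $N$, then $\theta$, so that each of $2/(K-1)$, $4K(K+1)/N$ and $M_1\theta$ is at most $\gamma/3$. This proves Theorem 3. ∎

## 5. PROOFS OF THE REMAINING RESULTS

*Proof of Theorem 4.* Part (i) follows from Theorem 2 by fixing a best outcome of the push algorithm.

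For (ii), write $L=\ln(1/\epsilon)$. We may assume $m\ge1$. Choose $\eta,\gamma\in(0,1)$ with
$$\alpha':=(1+\eta)\,b\,C(\delta/b)+\gamma b<\alpha.$$
With probability tending to $1$, the size $k=|X|$ is at most $(1+\eta)\epsilon n$. Given its size, $X$ is uniform.

Fix such a $k$ and put $\ell=\lceil\alpha\epsilon n\rceil$. Let $P$ be the conditional probability that at least $\ell$ interested users are resolved, and suppose $P>0$. The quantity $m\,C(dk/m)$ is nondecreasing in both $m$ and $dk$, and $C((1+\eta)s)\le(1+\eta)C(s)$. So Theorem 3 gives
$$\alpha\,\epsilon n\,(L-\ln2)\le\alpha'\,\epsilon nL+M\big(2\epsilon n+\ln(1/P)\big).$$
If $\epsilon_0$ is small enough, this forces
$$P\le\exp\Big(-\frac{(\alpha-\alpha')\,\epsilon nL}{2M}\Big),$$
which tends to $0$ uniformly over the graphs and over $k$. ∎

*Proof of Theorem 1.* Apply Theorem 4 with $\epsilon$ small and fixed and $n\to\infty$. For $b>b(\delta)$, part (i) gives $\beta^*\le b\,\epsilon\ln(1/\epsilon)$. For $b<b(\delta)$, part (ii) with $\alpha<1$ gives $\beta^*\ge b\,\epsilon\ln(1/\epsilon)$, since $|X|/(\epsilon n)\to1$ in probability. Let $\epsilon\to0$, and then $b\to b(\delta)$. ∎

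*Proof of Corollary 5.* An article gives a user an exact upper bound precisely when all its other users send exact lower bounds, and vice versa. Exactness therefore depends only on the support, as Yakimenka and Rosnes [2020] observed for interval passing.

A zero entry receives an exact upper bound only after all positive entries in one of its articles have exact lower bounds. A positive entry receives an exact lower bound only after all zero entries in one of its articles have exact upper bounds. By induction, every user resolved by Counter Braids is resolved by Rules 0 and 1 applied to the support. So Theorem 3 carries over.

Section 3 uses only articles with zero residual and articles with a single unresolved user. Counter Braids reproduces both steps, since the previously resolved users of the article have exact bounds through other articles. So Theorem 2 carries over as well, and Theorems 1 and 4 follow as above. ∎
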